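\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Convergence Conditions for Adaptive Moment Estimation\\ with Projected Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PadamP removes the radial part of an Adam-type update whenever the cosine between the weights and the gradient is below a threshold. We determine when it converges on smooth non-convex problems with bounded stochastic gradients. Under regular Robbins--Monro learning rates, and apart from one boundary value of the threshold, it converges on all such problems if and only if the limiting parameters satisfy $\beta_2=1$, $\beta_1\tau=0$ and $\tau<\tau_*$. Here $\tau$ is the limiting threshold and $\tau_*$ is explicit. Thus a vanishing threshold permits constant momentum, while no constant threshold does. We also obtain a dimension-free $O(T^{-1/2})$ rate and almost sure convergence of the gradients. On scale-invariant losses, with arbitrary fixed $\beta_1,\beta_2<1$, convergence holds if and only if $\sum_t\eta_t^2=\infty$. For $\eta_t\propto t^{-\alpha}$ with $\alpha<1/2$, the worst-case rate there is $T^{-\min\{1/2,\,1-2\alpha\}}$ up to one logarithm.
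\end{abstract}

\section{Introduction}

Adam \cite{KB} divides a moving average of gradients by the square root of a moving average of their squares. The two averages are correlated, and Reddi et al.\ \cite{RKK} showed that the resulting bias can prevent convergence. Dereich et al.\ \cite{DDJW} tied this bias to asymmetry of the noise, and counterexamples are now known for every fixed pair $(\beta_1,\beta_2)$ \cite{Anon}. On the positive side, Adam reaches a neighbourhood of stationarity when $\beta_2$ is large \cite{Zah,Def,ZLCLS}; the result in \cite{ZLCLS} needs $\beta_1<\sqrt{\beta_2}$ but no bound on the gradients. Exact convergence, also almost surely, holds for suitable schedules $\beta_{2,t}\to1$ \cite{Zou,He,Jin}. Padam \cite{Padam,Zhou} replaces the square root by a $p$-th power. None of these analyses includes a radial projection.

That projection was introduced in AdamP by Heo et al.\ \cite{Heo}, to slow the growth of scale-invariant weights. It is applied when the cosine between the weights and the gradient is below $\delta/\sqrt d$. Heo et al.\ expected the method to inherit the guarantees of gradient descent. They also conjectured an analogue of the theorem of Arora, Li and Lyu \cite{ALL}, by which SGD on scale-invariant weights attains squared gradient norm $O(T^{-1/2}\log T)$ for every learning rate $\eta t^{-\alpha}$ with $0\le\alpha<1/2$.

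Li and Zhang \cite{LZ} combined the $p$-th power with the projection, changed the threshold to $\delta\eta_t/\sqrt d$, and called the result PadamP. Theirs is the only convergence theorem we know for this family. It assumes smoothness, bounded gradients, Robbins--Monro learning rates and geometrically decaying momentum, and asserts that $\min_{t\le T}\E\|g_t\|^2\to0$ for any fixed $\beta_2$. The statement needs correction, because $\E\|g_t\|^2$ is at least the variance of the stochastic gradient $g_t$. Replacing $g_t$ by the true gradient is not enough, since the bias of \cite{RKK} remains. We find the conditions under which the corrected conclusion holds, and strengthen that conclusion.

Our contributions are the following.

(i) We prove a finite-time, dimension-free bound for general momentum and threshold schedules (Theorem \ref{th1}). With the threshold of \cite{LZ} it allows any constant $\beta_1<1$. It gives the rate $O(T^{-1/2})$ and almost sure convergence of the whole gradient sequence.

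(ii) We give a necessary and sufficient condition for convergence (Theorem \ref{th2}). Besides the known bias from $\beta_2<1$, there are two obstructions caused by the projection. A threshold above $\tau_*$ creates spurious stable points. Momentum together with any constant threshold can trap the iterates along the curve where the projection switches off. The second obstruction applies to AdamP, and shows that the vanishing threshold of Li and Zhang is needed.

(iii) On scale-invariant losses we prove exact convergence for all fixed $\beta_1,\beta_2$, with no relation between them, precisely when $\sum_t\eta_t^2=\infty$ (Theorem \ref{th3}). This is the opposite of the condition in \cite{LZ}. The SGD rate conjectured in \cite{Heo} holds for PadamP, with one scale-invariant block and up to a logarithm, when $\alpha\le1/4$. For the averaged error it fails when $\alpha>1/4$.

\section{Preliminaries}

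\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\hat\theta=\theta/\|\theta\|$. Powers of vectors are taken coordinatewise. We put $\cos(a,b)=|\ip ab|/(\|a\|\|b\|)$ and $\cos(a,0)=0$. For learning rates $\eta_t$, let
\[
\Lambda_T=\sum_{t=1}^T\eta_t,\qquad S_T=\sum_{t=1}^T\eta_t^2 .
\]
The Robbins--Monro conditions are $\Lambda_\infty=\infty$ and $S_\infty<\infty$. The letters $c,C$ denote positive deterministic constants that do not depend on time and may change between lines.

\subsection{Stochastic Optimization and Stationary Point}

\textbf{Stochastic Optimization.} We minimize $f$ over $\R^d$, $d\ge2$, from a deterministic point $\theta_1$. At step $t$ we receive a stochastic gradient $g_t$, adapted to a filtration $(\F_t)$, with
\begin{equation}\label{unb}
\E[g_t\mid\F_{t-1}]=\nabla f(\theta_t).
\end{equation}
This covers the independent noise of \cite{LZ}, as well as gradients of independently sampled losses. A \emph{problem} consists of $f$, $\theta_1$ and the rule generating $g_t$.

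\textbf{Stationary Point.} The method \emph{converges} on a problem if
\begin{equation}\label{conv}
\lim_{T\to\infty}\min_{t\le T}\E\|\nabla f(\theta_t)\|^2=0 .
\end{equation}
If $f$ is scale-invariant, its gradient can be made small just by enlarging $\theta$. In that case we follow \cite{ALL} and measure $\nabla f(\hat\theta_t)$ instead.

\section{PadamP}

\subsection{The Algorithm}

\begin{algorithm}[ht]
\caption{PadamP with general schedules}\label{alg}
\begin{algorithmic}[1]
\Require $p\in(0,1/2]$, $\epsilon>0$; deterministic $\eta_t,\tau_t>0$ and $\beta_{1,t},\beta_{2,t}\in[0,1)$; $m_0=v_0=0$.
\For{$t=1,2,\dots$}
\State $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
\State $v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2$, \quad $H_t=\operatorname{diag}\big((v_t+\epsilon)^{-p}\big)$
\State $P_t=I-\hat\theta_t\hat\theta_t^{\top}$ if $\theta_t\ne0$ and $\cos(\theta_t,\nabla f(\theta_t))<\tau_t$; otherwise $P_t=I$
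\State $q_t=P_tH_tm_t$, \quad $\theta_{t+1}=\theta_t-\eta_tq_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Schedules and Bias Correction.} With $\tau_t=\delta\eta_t/\sqrt d$, Algorithm \ref{alg} is the recursion analysed in \cite{LZ}. The threshold of AdamP is $\tau_t=\delta/\sqrt d$. As in both papers, the test is written with $\nabla f$. Bias correction is included: for constant $\beta$, the corrected average obeys the same recursion with coefficient $\beta(1-\beta^{t-1})/(1-\beta^t)\le\beta$.

\textbf{The Critical Threshold.} If $\|g_t\|\le G$ for all $t$, then $h_-I\preceq H_t\preceq h_+I$, where $h_-=(G^2+\epsilon)^{-p}$ and $h_+=\epsilon^{-p}$. Define
\[
\tau_*=\frac{2\sqrt{h_-h_+}}{h_-+h_+}=\frac{2(1+G^2/\epsilon)^{p/2}}{1+(1+G^2/\epsilon)^{p}} .
\]
This is the Kantorovich constant, the smallest value of $\cos(a,Ha)$ over such matrices $H$ \cite{Gus}.

\subsection{Assumptions and Convergence Analysis}

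The first assumption is in force throughout. The other two describe the two problem classes.

\begin{assumption}\label{as0}
The sequence $\eta_t$ is non-increasing, and $\beta_{1,t}\le\bar\beta$ for some $\bar\beta\in(0,1)$.
\end{assumption}

\begin{assumption}[Smooth problems]\label{as1}
We have $f\ge f^*>-\infty$, the gradient $\nabla f$ is $L$-Lipschitz, \eqref{unb} holds, and $\|g_t\|\le G$.
\end{assumption}

\begin{assumption}[Scale-invariant problems]\label{as2}
The function $f$ is differentiable on $\R^d\setminus\{0\}$, $f(c\theta)=f(\theta)$ for $c>0$, and $\nabla f$ is $L$-Lipschitz on $\{\|\theta\|\ge1\}$. Moreover $\theta_1\neq0$, \eqref{unb} holds, and
\[
\ip{g_t}{\theta_t}=0,\qquad \|\theta_t\|\|g_t\|\le G,\qquad
\|\theta_t\|^2\,\E\big[\|g_t-\nabla f(\theta_t)\|^2\mid\F_{t-1}\big]\le\sigma^2 .
\]
\end{assumption}

A non-constant scale-invariant function is discontinuous at the origin, so it does not satisfy Assumption \ref{as1} as it stands.

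\begin{theorem}\label{th1}
Let Assumption \ref{as1} hold. Fix $\bar\tau\in(0,\tau_*)$ and put
\[
\omega_t=(1-\beta_{2,t})+\beta_{1,t}\tau_t+\mathbf 1\{\tau_t>\bar\tau\}.
\]
There is $C=C(L,G,\epsilon,p,\bar\beta,\bar\tau)$ such that, for every $T$,
\begin{equation}\label{main}
\frac1{\Lambda_T}\sum_{t=1}^T\eta_t\E\|\nabla f(\theta_t)\|^2
\le\frac C{\Lambda_T}\Big(f(\theta_1)-f^*+\eta_1+S_T+\sum_{t=1}^T\eta_t\omega_t^2\Big).
\end{equation}
If the Robbins--Monro conditions hold and $\sum_t\eta_t\omega_t^2<\infty$, then $f(\theta_t)$ converges almost surely, and $\nabla f(\theta_t)\to0$ almost surely and in mean square.
\end{theorem}

Each of the three terms of $\omega_t$ corresponds to a real obstruction.

\begin{theorem}\label{th2}
Fix $G>0$. Suppose that the Robbins--Monro conditions hold, $\inf_t\eta_{t+1}/\eta_t>0$, $\beta_{1,t}\to\beta_1$, $\beta_{2,t}\to\beta_2$ and $\prod_t\beta_{2,t}=0$. Suppose also that either $\tau_t\to\tau=0$, or $\tau_t\equiv\tau\in(0,1)\setminus\{\tau_*\}$. Then \eqref{conv} holds for every problem satisfying Assumption \ref{as1} with this $G$ if and only if
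\begin{equation}\label{iff}
\beta_2=1,\qquad \beta_1\tau=0,\qquad \tau<\tau_* .
\end{equation}
If $\beta_1\tau>0$, there is such a problem with $\|\nabla f(\theta_t)\|\ge c$ for all $t$ on every sample path.
\end{theorem}

The condition $\prod_t\beta_{2,t}=0$ says that $v_t$ forgets its initial value. It is automatic with bias correction. On scale-invariant problems, $\beta_2$ need not tend to one.

\begin{theorem}\label{th3}
Let Assumption \ref{as2} hold and let $\beta_{2,t}\le\bar\beta$. Put $\mathcal E_T=\Lambda_T^{-1}\sum_{t\le T}\eta_t\E\|\nabla f(\hat\theta_t)\|^2$.
\begin{enumerate}
\item[(a)] We have $\min_{t\le T}\E\|\nabla f(\hat\theta_t)\|^2\le C\sqrt{1+S_T}/S_T$. This minimum tends to zero on every such problem if and only if $S_\infty=\infty$.
\item[(b)] For every constant learning rate, $\mathcal E_T\le C(1/T+\sigma/\sqrt T)$.
\item[(c)] If $\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $0\le\alpha<1/2$, then
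\[
\mathcal E_T\le C\big(T^{-1/2}+T^{2\alpha-1}\log T\big).
\]
For each such choice of schedules there is a single problem with $\mathcal E_T\ge c\,(T^{-1/2}+T^{2\alpha-1})$ for all large $T$.
\end{enumerate}
Here $C$ depends only on $L,G,\epsilon,p,\bar\beta,\eta_1,\|\theta_1\|$, $\max f-\min f$ and, in (c), $\alpha$.
\end{theorem}

The proofs are in the appendices, and they use several known devices. Theorem \ref{th1} compares $H_t$ with $H_{t-1}$ as in \cite{Zah}, and corrects the objective by a momentum term in the spirit of the auxiliary sequence in \cite{CLSH}. Theorem \ref{th3} treats norm growth as an adaptive step size \cite{WWB,ALL}, and divides the descent inequality by that step size as in \cite{KLC}. The use of skewed noise in lower bounds comes from \cite{RKK,DDJW}.

\section{Examples}

\textbf{The Threshold of PadamP.} Let $\tau_t=\delta\eta_t/\sqrt d$, and let $\beta_{1,t}$ be constant or decaying. With Robbins--Monro learning rates and fixed $\beta_2$, as in \cite{LZ}, the left side of \eqref{main} has upper limit at most $C(1-\beta_2)^2$, and by Theorem \ref{th2} it need not vanish. If instead $1-\beta_{2,t}\le t^{-1/4}$ and $\eta_t=\eta t^{-\alpha}$ with $1/2<\alpha\le1$, then $\nabla f(\theta_t)\to0$ almost surely. For a given horizon $T$, the choice $\eta_t=T^{-1/2}$ and $1-\beta_{2,t}\le T^{-1/4}$ makes \eqref{main} of order $T^{-1/2}$.

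\textbf{The Threshold of AdamP.} With a constant threshold in $(0,1)$ and constant positive momentum, convergence fails in the setting of Theorem \ref{th2}, however small the threshold is. The construction uses only that $H_t$ is close to a multiple of $I$ when gradients are small. It therefore also applies to AdamP with its original denominator $\sqrt{v_t}+\epsilon$, and to SGDP \cite{Heo}. Without momentum, constant thresholds below $\tau_*$ are allowed. For $G=1$ and $\epsilon=10^{-8}$, the values of $\tau_*$ at $p=1/2,1/4,1/8$ are about $0.02$, $0.20$ and $0.57$. Partial adaptivity thus widens the safe range.

\section{Conclusion}

We have characterized the convergence of PadamP on smooth problems, where it is decided by \eqref{iff}, and on scale-invariant problems with fixed moment parameters, where it is decided by $\sum_t\eta_t^2$.

The constants grow as $\epsilon\to0$. In particular, Theorem \ref{th3} relies on norm growth making $v_t$ small relative to $\epsilon$, which can take long. That theorem treats one scale-invariant block without weight decay. The momentum counterexample has a noise amplitude that depends on the past; we can make it depend only on $\theta_t$ when $\bar\beta<1/2$. Removing this restriction, deciding the case $\tau=\tau_*$, and analysing a cosine test based on $g_t$ for general smooth problems remain open.

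\appendix

\section{Proof of Some Lemmas}

We abbreviate $b_t=\beta_{1,t}$. The weights of $g_j$ in $m_t$ and of $g_j^2$ in $v_t$ are
\[
w^{(i)}_{t,j}=(1-\beta_{i,j})\prod_{l=j+1}^t\beta_{i,l},\qquad i=1,2 .
\]
They sum over $j$ to at most one. If $\beta_{i,t}\le\bar\beta$ for all $t$, then $w^{(i)}_{t,j}\le\bar\beta^{t-j}$ and $w^{(i)}_{t,t}\ge1-\bar\beta$. All counterexamples are given for $d=2$. For larger $d$, pad the initial point and the gradients with zeros.

\begin{lemma}\label{filter}
Let $0\le x_t\le\sum_{j\le t}k_{t-j}y_j$, where $k_i,y_j\ge0$ and $K=\sum_{i\ge0}k_i<\infty$. If $\ell_t\ge0$ is non-increasing and $n\in\{1,2\}$, then $\sum_{t\le T}\ell_tx_t^n\le K^n\sum_{t\le T}\ell_ty_t^n$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\ell_tx_t^n\le K^{n-1}\sum_{j\le t}k_{t-j}\ell_jy_j^n$. Sum over $t$.
\end{proof}

\begin{lemma}\label{angle}
For $0<\bar\tau<\tau_*$ there is $\mu=\mu(h_-,h_+,\bar\tau)>0$ with the following property. If $h_-I\preceq H\preceq h_+I$ and $P$ is an orthogonal projection with $\|(I-P)a\|\le\bar\tau\|a\|$, then $\ip{Pa}{Ha}\ge\mu\|a\|^2$.
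\end{lemma}

\begin{proof}
Put $h=(h_++h_-)/2$, $h'=(h_+-h_-)/2$ and $s=\sqrt{1-\bar\tau^2}$. Then $\|H-hI\|\le h'$, $\|Pa\|\ge s\|a\|$ and $s>\sqrt{1-\tau_*^2}=h'/h$. Hence
\[
\ip{Pa}{Ha}\ge\|Pa\|\big(h\|Pa\|-h'\|a\|\big)\ge s(hs-h')\|a\|^2 . \qedhere
\]
\end{proof}

The remaining lemmas concern the setting of Theorem \ref{th3}. There $\ip{\theta}{\nabla f(\theta)}=0$, so every step is projected. Put
\[
r_t=\|\theta_t\|,\quad \tilde g_t=r_tg_t,\quad \tilde m_t=r_tm_t,\quad \tilde q_t=r_tq_t,\quad
Z_T=\sum_{t\le T}\eta_t^2\|\tilde m_t\|^2 .
\]

\begin{lemma}\label{growth}
In the setting of Theorem \ref{th3}, the following hold pathwise.
\begin{enumerate}
\item[(i)] $r_j\le r_t\le C(1+t-j)r_j$ for $j\le t$.
\item[(ii)] $\|\tilde m_t\|^2+r_t^2\|v_t\|_\infty\le C\max_{j\le t}\|\tilde g_j\|^2$. Hence $\|H_t-h_+I\|\le C/r_t^2$ and $Z_T\le CS_T$.
\item[(iii)] The quantities $r_{T+1}^4$, $1+Z_T$ and $1+\sum_{t\le T}\eta_t^2\|\tilde g_t\|^2$ agree up to constant factors.
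\end{enumerate}
\end{lemma}

\begin{proof}
Orthogonality gives
\begin{equation}\label{pyth}
r_{t+1}^2=r_t^2+\eta_t^2\|\tilde q_t\|^2/r_t^2 .
\end{equation}
So $r_t$ is non-decreasing and $\|g_t\|\le G/r_1$. It follows that $cI\preceq H_t\preceq h_+I$ and $r_{t+1}-r_t\le C$, which proves (i). By (i),
\begin{equation}\label{mg}
\|\tilde m_t\|\le C\sum_{j\le t}\bar\beta^{t-j}(1+t-j)\|\tilde g_j\|,\qquad
r_t^2\|v_t\|_\infty\le C\sum_{j\le t}\bar\beta^{t-j}(1+t-j)^2\|\tilde g_j\|^2 .
\end{equation}
This proves (ii).

The recursion for $m_t$ and (i) give $\|\tilde g_t\|\le C(\|\tilde m_t\|+\|\tilde m_{t-1}\|)$, with $\tilde m_0=0$. Together with \eqref{mg} and Lemma \ref{filter}, this compares the last two quantities in (iii). By \eqref{pyth} and (i), $r_{t+1}^4-r_t^4$ is comparable to $\eta_t^2\|\tilde q_t\|^2$. Since $\|\tilde q_t\|\le h_+\|\tilde m_t\|$, it remains to show $Z_T\le C\sum_{t\le T}\eta_t^2\|\tilde q_t\|^2$.

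Let $\nu_t=\ip{\theta_t}{m_t}$, the radial component of $\tilde m_t$. As $g_t\perp\theta_t$, we have $\nu_1=0$ and
\[
\nu_t=b_t\big(\nu_{t-1}-\eta_{t-1}\ip{q_{t-1}}{m_{t-1}}\big),\qquad\text{so}\qquad
|\nu_t|\le\bar\beta\big(|\nu_{t-1}|+C\|\tilde q_{t-1}\|\big).
\]
Since $P_tH_tP_t\succeq cP_t$, we also have $\|\tilde q_t\|\ge c\|P_t\tilde m_t\|-h_+|\nu_t|$. Therefore $\|\tilde m_t\|\le C\sum_{j\le t}\bar\beta^{t-j}\|\tilde q_j\|$, and Lemma \ref{filter} applies.
\end{proof}

\textbf{A Test Problem.} Let the $\xi_t$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Their first three moments are $0,2,2$. For $0<\lambda\le\min\{1,G/\sqrt5\}$, take
\begin{equation}\label{test}
f(\theta;\xi)=\lambda\ip{(-1,\xi)}{\hat\theta},\qquad f=\E f(\cdot\,;\xi),\qquad g_t=\nabla f(\theta_t;\xi_t),\qquad\theta_1=(0,1).
\end{equation}
Assumption \ref{as2} holds. Let $s_t$ be the second coordinate of $\hat\theta_t$, so that $\|\nabla f(\hat\theta_t)\|=\lambda|s_t|$. Define
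\[
Y_t=\sum_{j\le t}w^{(1)}_{t,j}\xi_j,\qquad Y_t'=\sum_{j\le t}w^{(2)}_{t,j}\xi_j^2,\qquad X_t=Y_tY_t'-\E[Y_tY_t'],
\]
and $\bar\eta_t=\sum_{j\le t}(1+t-j)^5\bar\beta^{t-j}\eta_j$. The sequence $\bar\eta_t$ is bounded, and it tends to zero if $\eta_t$ does.

\begin{lemma}\label{expand}
For problem \eqref{test}, with an implied constant independent of $\lambda$,
\begin{equation}\label{exp}
\frac{r_t^2(s_{t+1}-s_t)}{h_+\lambda\eta_t}=-Y_t+\frac{p\lambda^2}{\epsilon r_t^2}Y_tY_t'
+O\Big(|s_t|+\frac{\lambda\bar\eta_t+\lambda^4}{r_t^2}\Big).
\end{equation}
If $\eta_t\to0$ and $\lambda$ is fixed and small enough, then for all $t$ beyond a deterministic $t_0$,
\begin{equation}\label{drift}
\frac{r_t^4(s_{t+1}-s_t)}{h_+\lambda}\ge\eta_t\big(c-Cr_t^2|s_t|\big)+\eta_t\Big(\frac{p\lambda^2}{\epsilon}X_t-r_t^2Y_t\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\tilde g_j=\lambda P_j(-1,\xi_j)$, so $\tilde g_{j,2}=\lambda(\xi_j+O(|s_j|))$. Lemma \ref{growth}, applied with $G=\sqrt5$, gives $\|\tilde m_t\|\le C\lambda$, $\|v_t\|_\infty\le C\lambda^2/r_t^2$ and $\|\theta_{t+1}-\theta_t\|\le C\lambda\eta_t/r_t$. Thus, for $j\le t$,
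\begin{equation}\label{move}
|s_t-s_j|+(r_t/r_j-1)\le C\lambda(t-j)\eta_j/r_j^2\le C\lambda(1+t-j)^3\eta_j/r_t^2 .
\end{equation}
Consequently
\[
|r_tg_{j,2}-\lambda\xi_j|\le C\lambda(1+t-j)^4\big(|s_t|+\lambda\eta_j/r_t^2\big),\qquad |r_tg_{j,2}|\le C\lambda(1+t-j).
\]
Put $\kappa_t=|s_t|+\lambda\bar\eta_t/r_t^2$. Summing with the weights $w^{(i)}_{t,j}$ gives
\[
\tilde m_{t,2}=\lambda\big(Y_t+O(\kappa_t)\big),\qquad r_t^2v_{t,2}=\lambda^2\big(Y_t'+O(\kappa_t)\big).
\]
Now \eqref{exp} follows by substitution into
\begin{gather*}
s_{t+1}-s_t=-\eta_t\tilde q_{t,2}/r_t^2+O(\lambda^2\eta_t^2/r_t^4),\\
\tilde q_{t,2}=h_+\big(1-pv_{t,2}/\epsilon+O(v_{t,2}^2)\big)\tilde m_{t,2}+O(\lambda|s_t|).
\end{gather*}
By independence, $\E[Y_tY_t']=2\sum_jw^{(1)}_{t,j}w^{(2)}_{t,j}\ge2(1-\bar\beta)^2$. For small $\lambda$ and large $t$, the term $p\lambda^2\E[Y_tY_t']/\epsilon$ therefore dominates $O(\lambda\bar\eta_t+\lambda^4)$. Multiplying \eqref{exp} by $\eta_tr_t^2$ gives \eqref{drift}.
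\end{proof}

\begin{lemma}\label{fail}
If $S_\infty<\infty$ and $\lambda$ is small enough, then in problem \eqref{test} we have $1\le r_t\le C$ and $\inf_t\E s_t^2>0$.
\end{lemma}

\begin{proof}
The bound on $r_t$ follows from Lemma \ref{growth}. If $\Lambda_\infty<\infty$, then $|s_{t+1}-s_t|\le C\lambda\eta_t$ gives $s_t\ge1/2$ for small $\lambda$. So assume $\Lambda_\infty=\infty$.

Let $U_t$ denote either $Y_t$ or $X_t$. It has mean zero, and changing $\xi_{t-k}$ changes it by at most $C\bar\beta^k$. Hence $U_t=\sum_{k=0}^{t-1}D_{t,k}$, where
\[
D_{t,k}=\E[U_t\mid\F_{t-k}]-\E[U_t\mid\F_{t-k-1}],\qquad |D_{t,k}|\le C\bar\beta^k .
\]
For fixed $k$ these are martingale differences in $t$. By the inequalities of Doob and Minkowski, the $L^2$ norm of $\sup_{n\ge j}|\sum_{t=j}^n\eta_tU_t|$ is at most $C(\sum_{t\ge j}\eta_t^2)^{1/2}$. So $\sum_t\eta_tU_t$ converges almost surely. By Abel's test, this remains true after multiplying the terms by the monotone bounded factors $r_t^{-2}$ or $r_t^{-4}$.

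Divide \eqref{drift} by $r_t^4$. We obtain a deterministic $\rho>0$ and an almost surely convergent series $\sum_t\zeta_t$ such that
\[
s_{t+1}-s_t\ge c\eta_t+\zeta_t\qquad\text{whenever } t\ge t_0\text{ and }|s_t|\le\rho .
\]
After some random time, all increments of $s_t$ and all sums of consecutive $\zeta_t$ are at most $\rho/4$ in absolute value. From then on every stay in $[-\rho,\rho]$ is finite, because $\Lambda_\infty=\infty$. During a stay, including its exit step, $s_t$ falls by at most $\rho/4$. So a stay that visits $(-\rho/2,\rho/2)$ ends above $\rho$. Every later stay begins above $3\rho/4$, remains above $\rho/2$, and ends above $\rho$. Thus $\liminf_t|s_t|\ge\rho/2$ almost surely, and $\liminf_t\E s_t^2>0$ by Fatou's lemma.

It remains to check that each $\E s_t^2$ is positive. We have $s_1=1$. Suppose that, after some history, $s_{t+1}=0$ for both values of $\xi_t$. Then $|s_t|\le C\lambda$ by \eqref{move}, and the left side of \eqref{exp} is the same for both values. The two values of $Y_t$ must then differ by $O(\lambda)$. They differ by at least $3(1-\bar\beta)$, which is a contradiction for small $\lambda$.
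\end{proof}

\section{Proof of Theorem \ref{th1}}

Put $a_t=\nabla f(\theta_t)$, $a_0=0$, $H_0=h_+I$ and $\eta_0=\eta_1$. We have $\|a_t\|,\|m_t\|\le G$ and
\begin{equation}\label{basic}
\|H_t-H_{t-1}\|\le p\epsilon^{-p-1}G^2(1-\beta_{2,t}),\qquad \|a_{t+1}-a_t\|\le Lh_+G\eta_t\qquad(t\ge1).
\end{equation}
Write $H_tm_t=H_ta_t+n_t+e_t$, where $n_0=e_0=0$ and
\[
n_t=b_tn_{t-1}+(1-b_t)H_{t-1}(g_t-a_t).
\]
Then $\|n_t\|\le2h_+G$, and the recursion for $m_t$ gives
\[
e_t=b_te_{t-1}+b_tH_{t-1}(a_{t-1}-a_t)+(H_t-H_{t-1})(m_t-a_t).
\]
For $t\ge2$ we have $\|a_t-a_{t-1}\|^2\le2G\|a_t-a_{t-1}\|\le C\eta_{t-1}$. So Lemma \ref{filter} yields, pathwise,
\begin{equation}\label{esum}
\sum_{t\le T}\eta_t\|e_t\|^2\le C\Big(\eta_1+S_T+\sum_{t\le T}\eta_t\omega_t^2\Big).
\end{equation}

Let $z_t=\ip{a_t}{n_t}$. Then
\[
\ip{a_t}{q_t}=\ip{P_ta_t}{H_ta_t}+\ip{P_ta_t}{e_t}+z_t-\ip{(I-P_t)a_t}{n_t}.
\]
The matrix $P_t$ is $\F_{t-1}$-measurable, and $\|(I-P_t)a_t\|\le\tau_t\|a_t\|$ whether or not the step is projected. By Lemma \ref{angle}, the first term is at least $\mu\|a_t\|^2-C\mathbf 1\{\tau_t>\bar\tau\}$. The last inner product is a bounded martingale difference plus $b_t\ip{(I-P_t)a_t}{n_{t-1}}$, and the latter is at most $Cb_t\tau_t\|a_t\|$ in absolute value. Smoothness and Young's inequality now give
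\begin{equation}\label{desc}
f(\theta_{t+1})-f(\theta_t)+\eta_tz_t\le-\frac\mu2\eta_t\|a_t\|^2+C\eta_t\big(\eta_t+\omega_t^2+\|e_t\|^2\big)+M_t',
\end{equation}
where $M_t'$ is a martingale difference with $|M_t'|\le C\eta_t$.

To remove $z_t$, define the deterministic weights $\ell_t=\sum_{k\ge t}\eta_k\prod_{j=t+1}^kb_j$. They satisfy $\ell_t=\eta_t+b_{t+1}\ell_{t+1}$ and $\ell_t\le\eta_t/(1-\bar\beta)$. Put $V_t=f(\theta_t)-b_t\ell_tz_{t-1}$. Then $V_1=f(\theta_1)$, $|V_t-f(\theta_t)|\le C\eta_t$, and
\begin{align*}
V_{t+1}-V_t&=f(\theta_{t+1})-f(\theta_t)+\eta_tz_t-\ell_t(z_t-b_tz_{t-1}),\\
z_t-b_tz_{t-1}&=b_t\ip{a_t-a_{t-1}}{n_{t-1}}+(1-b_t)\ip{a_t}{H_{t-1}(g_t-a_t)} .
\end{align*}
In the second line, the first term vanishes for $t=1$ and is $O(\eta_{t-1})$ afterwards. The other term is a bounded martingale difference. With \eqref{desc} we obtain
\begin{equation}\label{lyap}
V_{t+1}\le V_t-\frac\mu2\eta_t\|a_t\|^2+M_t+R_t,\qquad R_t=C\eta_t\big(\eta_{t-1}+\omega_t^2+\|e_t\|^2\big),
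\end{equation}
where $M_t$ is a martingale difference with $|M_t|\le C\eta_t$. Summing, taking expectations and using \eqref{esum} proves \eqref{main}.

Under the additional hypotheses, $\sum_tR_t<\infty$ and $\sum_tM_t$ converges almost surely. By \eqref{lyap}, the sequence $V_t-\sum_{j<t}(M_j+R_j)$ is non-increasing, and it is almost surely bounded below. Hence $f(\theta_t)$ converges and $\sum_t\eta_t\|a_t\|^2<\infty$ almost surely. By \eqref{basic},
\[
\big|\|a_{t+1}\|^3-\|a_t\|^3\big|\le C\eta_t(\|a_t\|^2+\eta_t^2),
\]
which is summable. So $\|a_t\|$ converges, and the limit is zero because $\Lambda_\infty=\infty$. Bounded convergence gives the mean square statement. \qed

\section{Proof of Theorem \ref{th2}}

If \eqref{iff} holds, choose $\bar\tau\in(\tau,\tau_*)$. Then $\omega_t\to0$, so the right side of \eqref{main} tends to zero. If \eqref{iff} fails, at least one of the following three cases occurs.

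\subsection*{Case 1: $\beta_2<1$}

Enlarge $\bar\beta$ so that $\beta_{2,t}\le\bar\beta<1$. Multiply the losses in \eqref{test} by a smooth cutoff that vanishes near the origin and equals one for $\|\theta\|\ge1/2$. The iterates do not change, and Assumption \ref{as1} holds. Since $\|\nabla f(\theta_t)\|=\lambda|s_t|/r_t$, Lemma \ref{fail} shows that \eqref{conv} fails.

\subsection*{Case 2: $\beta_1=0$ and $\tau>\tau_*$}

We arrange for the mean update to be radial, so that the projection removes it.

Choose $0<B\le A$ with $A^2+B^2=G^2$. Put $h_1=(A^2+\epsilon)^{-p}$, $h_2=(B^2+\epsilon)^{-p}$ and $H=\operatorname{diag}(h_1,h_2)$. Let $a$ be a positive multiple of $(h_1^{-1/2},h_2^{-1/2})$ with $\|a\|\le B$, and let $e=-Ha/\|Ha\|$. Then
\[
\cos(e,a)=\frac{2\sqrt{h_1h_2}}{h_1+h_2},
\]
which tends to $\tau_*$ as $B\to0$. Fix $B$ so that it is below $\tau$. Choose $\rho\in(0,1)$ such that $\cos(x,a)<\tau$ for all unit vectors $x$ with $1-\ip ex\le\rho$.

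For large $R$, take $\theta_1=Re$ and $f(\theta)=\chi(\ip a\theta)$. Here $\chi$ is bounded below, $\chi'$ is Lipschitz, $0\le\chi'\le1$, and $\chi(u)=u$ for $u\ge-2R\|a\|$. Let $g_{t,1}\in\{\pm A\}$ and $g_{t,2}\in\{\pm B\}$, with probabilities chosen so that \eqref{unb} holds. Then $\|g_t\|=G$ and $v_t=(1-\prod_{j\le t}\beta_{2,j})(A^2,B^2)$. Since $b_t\to0$, the norm $\|H_tm_t-Hg_t\|$ is bounded by a deterministic null sequence that does not depend on $R$.

Define
\[
U(\theta)=\|\theta\|-\ip e\theta,\qquad \mathcal D=\{\theta: R/2\le\|\theta\|\le2R,\ U(\theta)\le\rho R/2\}.
\]
On $\mathcal D$ we have $\nabla f=a$ and $1-\ip e{\hat\theta}\le\rho$, so the step is projected. If $\theta_t\in\mathcal D$ and $U(\theta_t)\ge\rho R/4$, then $\|P_te\|^2\ge1-\ip e{\hat\theta_t}\ge\rho/8$. Put $M_t=\eta_t\ip{P_te}{H(g_t-\nabla f(\theta_t))}$. For such $\theta_t$,
\begin{equation}\label{shell}
U(\theta_{t+1})-U(\theta_t)\le\eta_t\ip{P_te}{H_tm_t}+C\eta_t^2
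=M_t-\eta_t\big(\|Ha\|\|P_te\|^2+o(1)\big)\le M_t ,
\end{equation}
provided $t\ge t_0$, where $t_0$ does not depend on $R\ge1$.

The $M_t$ are martingale differences bounded by $2h_+G\eta_t$. By Doob's inequality, for large $R$ the event $\sup_T|\sum_{t\le T}M_t|\le\rho R/16$ has probability at least $1/2$. We show by induction that the iterates stay in $\mathcal D$ on this event.

Each step has length at most $\eta_1h_+G$. For large $R$, the first $t_0$ iterates therefore lie in $\mathcal D$ and satisfy $U<\rho R/4$. Suppose $\theta_1,\dots,\theta_t\in\mathcal D$ with $t\ge t_0$. All steps so far were projected, so $R^2\le\|\theta_{t+1}\|^2\le R^2+h_+^2G^2S_\infty\le4R^2$. Let $j\in[t_0,t]$ be the last time with $U(\theta_j)<\rho R/4$. Since $U$ is $2$-Lipschitz, \eqref{shell} at times $j+1,\dots,t$ gives
\[
U(\theta_{t+1})\le\rho R/4+2\eta_1h_+G+\rho R/8\le\rho R/2 .
\]
This completes the induction. Hence $\E\|\nabla f(\theta_t)\|^2\ge\|a\|^2/2$ for all $t$.

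\subsection*{Case 3: $\beta_1>0$ and $\tau>0$}

While the steps are projected, radial noise is stored in $m_t$ and has almost no effect on the iterate. We arrange that, each time the projection switches off, the stored noise pushes the iterate back.

\textbf{The objective.} Let $k=\tau/(2\sqrt{1-\tau^2})$. Use polar coordinates $(r,\phi)$, with radial and angular unit vectors $x$ and $x^\perp$. Put
\[
\psi=\phi-k\log r,\qquad y=r\sin\psi,\qquad\text{so that}\qquad \nabla y=(\sin\psi-k\cos\psi)x+\cos\psi\,x^\perp .
\]
Let $\chi$ be smooth and compactly supported, with $\chi(y)=-y+y^2/2$ for $|y|\le1/2$. Define $F=kr+\chi(y)$ for $r\ge1$, and extend it smoothly to the unit disc. The first and second derivatives of $r$ and $y$ are bounded on $\{r\ge1\}$. So $F$ is bounded below and has bounded gradient and Hessian.

Consider the spiral strip $\Omega=\{r\ge R,\ |y|\le1/2,\ \cos\psi>0\}$. There $\nabla F=kx-(1-y)\nabla y$ and $\sin\psi=y/r$. For large $R$, we have on $\Omega$
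\begin{equation}\label{strip}
\ip{\nabla y}{x^\perp}\in[\tfrac12,1],\qquad \ip{\nabla y}{x}\le-\tfrac k2,\qquad
-\ip{\nabla F}{x^\perp}\in[\tfrac14,\tfrac32],\qquad \|\nabla y\|,\|\nabla F\|\le D,
\end{equation}
where $D$ depends only on $k$. Moreover,
\[
\frac{\ip{\nabla F}{x}}{|\ip{\nabla F}{x^\perp}|}=\frac{k}{(1-y)\cos\psi}+k-\tan\psi=2k+\frac{ky}{1-y}+O(|y|/R).
\]
Fix $R$ so large that this ratio is positive and its difference from $2k$ has the sign of $y$. The inequality $\cos(\theta,\nabla F)<\tau$ says that the ratio is below $2k$. So on $\Omega$ the step is projected exactly when $y<0$.

\textbf{The noise.} Let $\iota=\inf_t\eta_{t+1}/\eta_t$. Choose $K$ with
\begin{equation}\label{K}
\beta_1K\ge D+1,\qquad \beta_1(kK/2-1)\ge D^2+1+8/\iota,
\end{equation}
and let $W=Kx+x^\perp$. Write $y_t=y(\theta_t)$ and $r_t=\|\theta_t\|$, and start at a point of $\Omega$ with $y_1=-1/4$. Let the $\xi_t$ be independent uniform signs. For small $\lambda>0$, set $f=\lambda F$, $N_0=0$ and
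\[
g_t=\lambda\big(\nabla F(\theta_t)-A_t\xi_tW(\theta_t)\big),\qquad N_t=b_tN_{t-1}+(1-b_t)A_t\xi_t .
\]
Here $A_t=4/(1-b_t)$ if $\theta_t\in\Omega$, $-1/4<y_t<0$ and $b_t|N_{t-1}|<2$. Otherwise $A_t=0$. As $A_t$ is $\F_{t-1}$-measurable, Assumption \ref{as1} holds for small $\lambda$. By construction,
\begin{equation}\label{N}
|N_t|\le6\ \text{ always},\qquad |N_t|\ge2\ \text{ if }\theta_t\in\Omega\text{ and }-1/4<y_t<0 .
\end{equation}

\textbf{Confinement.} We prove by induction that $\theta_t\in\Omega$, and that $y_t\ge0$ never holds at two consecutive times. Assume this up to time $t$. Implied constants below do not depend on $\lambda$ or $t$.

We have $H_t=h_+(I+O(\lambda))$, and step $j$ has length $O(\lambda\eta_j)$. The fields $\nabla F$ and $W$ are Lipschitz on $\{r\ge1\}$, and $w^{(1)}_{t,j}\le\bar\beta^{t-j}$. Put $\gamma_t=\lambda h_+\eta_t$ and $\pi_t=\sum_jw^{(1)}_{t,j}\in[1-\bar\beta,1]$. Then
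\begin{equation}\label{vel}
\theta_{t+1}-\theta_t=\gamma_tP_t\big(N_tW(\theta_t)-\pi_t\nabla F(\theta_t)+O(\lambda)\big).
\end{equation}

Suppose first that $y_t<0$. The step is projected, so $r_{t+1}\ge r_t$. By \eqref{strip}, \eqref{vel} and Taylor's formula,
\[
(y_{t+1}-y_t)/\gamma_t=\ip{\nabla y}{x^\perp}(N_t+\rho_t)+O(\lambda),\qquad \rho_t\in[(1-\bar\beta)/4,\ 3/2].
\]
For small $\lambda$ it follows that
\begin{equation}\label{proj}
-\gamma_t|N_t|\le y_{t+1}-y_t\le8\gamma_t,\qquad\text{and}\qquad y_{t+1}<y_t\ \text{ if }N_t\le-2 .
\end{equation}

Suppose next that $y_t\ge0$. Then $y_{t-1}<0$, so \eqref{proj} gives $y_{t-1}>-1/4$ and $y_t<8\gamma_{t-1}\le8\gamma_t/\iota$. By \eqref{N} and \eqref{proj}, the crossing forces $N_{t-1}\ge2$. Reaching $y\ge0$ takes at least $c/\lambda$ steps, so $b_t\ge\beta_1/2$ for small $\lambda$. Since $A_t=0$, we get $N_t\ge\beta_1$. This step is not projected, and \eqref{strip}, \eqref{K} and \eqref{vel} yield
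\[
\frac{y_{t+1}-y_t}{\gamma_t}\le\beta_1(1-kK/2)+D^2+1\le-\frac8\iota,\qquad
\frac{r_{t+1}-r_t}{\gamma_t}\ge\beta_1K-D-1\ge0 .
\]
Hence $y_{t+1}<0$.

In both situations $r_{t+1}\ge R$ and $y_{t+1}\le8\gamma_1\le1/2$. For the lower bound on $y$, consider a maximal run of consecutive times $j\le t$ with $y_j\le-1/4$. It starts at a value at least $-1/4-O(\lambda)$. No noise is added during the run, so $|N_j|$ decays geometrically, and by \eqref{proj} the total decrease of $y$ is at most $6\gamma_1/(1-\bar\beta)$. Outside such a run, $y_t>-1/4$ and one step changes $y$ by $O(\lambda)$. Thus $y_{t+1}\ge-1/4-O(\lambda)\ge-1/2$. Finally, $\cos\psi$ is at least $1/2$ at $\theta_t$ and changes by $O(\lambda)$, so it stays positive.

This completes the induction. By \eqref{strip}, $\|\nabla f(\theta_t)\|\ge\lambda/4$ for all $t$ and every sequence of signs. \qed

\medskip
If $\bar\beta<1/2$, one may instead take $A_t=A:=2/(1-2\bar\beta)$ on $\Omega\cap\{-1/4<y<0\}$, and $A_t=0$ elsewhere. The same proof applies with $A$ and $A+2$ in place of $6$ and $8$. Then $g_t$ is a function of $(\theta_t,\xi_t)$ alone.

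\section{Proof of Theorem \ref{th3}}

\subsection*{Upper bounds}

Put $a_t=\nabla f(\hat\theta_t)=\E[\tilde g_t\mid\F_{t-1}]$ and $\Sigma_T=\sum_{t\le T}\eta_t\E\|a_t\|^2$. By Lemma \ref{growth}(i) and (iii), $r_t^4$ is comparable to $1+Z_t$. Comparing sums with integrals gives
\begin{equation}\label{ada}
\sum_{t\le T}\frac{\eta_t^2\|\tilde m_t\|^2}{r_t^2}\le C\sqrt{1+Z_T},\qquad
\sum_{t\le T}\frac{\eta_t^2\|\tilde m_t\|^2}{r_t^4}\le C\log(1+Z_T).
\end{equation}

Scale invariance gives $f(\theta_{t+1})=f(\hat\theta_t-\eta_t\tilde q_t/r_t^2)$. The segment from $\hat\theta_t$ to this point is tangent to the unit sphere, so it lies in $\{\|\theta\|\ge1\}$. By smoothness and $P_ta_t=a_t$,
\[
\eta_t\ip{a_t}{H_t\tilde m_t}\le r_t^2\big(f(\theta_t)-f(\theta_{t+1})\big)+C\eta_t^2\|\tilde m_t\|^2/r_t^2 .
\]
Since $r_t$ is non-decreasing, summation by parts bounds the sum of the first terms on the right by $(\max f-\min f)r_T^2$. Hence
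\begin{equation}\label{up1}
\sum_{t\le T}\eta_t\ip{a_t}{H_t\tilde m_t}\le C\sqrt{1+Z_T}.
\end{equation}

Let $z_t=\ip{a_t}{\tilde m_t}$. By Lemma \ref{growth}(ii) and Young's inequality,
\begin{equation}\label{up2}
\ip{a_t}{H_t\tilde m_t}\ge h_+z_t-\tfrac12h_+(1-\bar\beta)\|a_t\|^2-C\|\tilde m_t\|^2/r_t^4 .
\end{equation}
We have $z_1=(1-b_1)\ip{a_1}{\tilde g_1}$ and, for $t\ge2$,
\[
z_t=b_tz_{t-1}+(1-b_t)\ip{a_t}{\tilde g_t}+b_t\ip{r_ta_t-r_{t-1}a_{t-1}}{m_{t-1}} .
\]
Also $\|r_ta_t-r_{t-1}a_{t-1}\|\le(G+2L)\|\theta_t-\theta_{t-1}\|\le C\eta_{t-1}\|m_{t-1}\|$. Take expectations, unroll the recursion, and drop the nonnegative terms containing $\E\|a_j\|^2$ with $j<t$. This gives
\begin{equation}\label{up3}
\E z_t\ge(1-\bar\beta)\E\|a_t\|^2-C\sum_{j<t}\bar\beta^{t-j}\,\E\frac{\eta_j\|\tilde m_j\|^2}{r_j^2}.
\end{equation}
Combine \eqref{up1}--\eqref{up3}, and bound the error from \eqref{up3} by Lemma \ref{filter} and \eqref{ada}. For every $T$,
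\begin{equation}\label{star}
\Sigma_T\le C\,\E\Big[\sqrt{1+Z_T}+\sum_{t\le T}\frac{\eta_t\|\tilde m_t\|^2}{r_t^4}\Big].
\end{equation}

For (a), add the inequalities \eqref{star} for the horizons $n=1,\dots,T$, with coefficient $\eta_n-\eta_{n+1}$ for $n<T$ and $\eta_T$ for $n=T$. By \eqref{ada},
\begin{equation}\label{sq}
\sum_{t\le T}\eta_t^2\E\|a_t\|^2\le C\,\E\big[\eta_1\sqrt{1+Z_T}+\log(1+Z_T)\big]\le C\sqrt{1+\E Z_T}.
\end{equation}
Since $Z_T\le CS_T$, the bound in (a) follows.

For (b), Lemma \ref{growth}(iii) gives $1+\E Z_T\le C(1+\Sigma_T+\sigma^2T)$. Then \eqref{sq} gives $\Sigma_T\le C\sqrt{1+\Sigma_T+\sigma^2T}$, so $\Sigma_T\le C(1+\sigma\sqrt T)$.

For (c), \eqref{star} and \eqref{ada} give $\Sigma_T\le C\big(\sqrt{1+S_T}+\eta_T^{-1}\log(2+S_T)\big)$. Divide by $\Lambda_T$, using $\Lambda_T\asymp T^{1-\alpha}$ and $S_T\asymp T^{1-2\alpha}$.

\subsection*{Lower bounds}

The necessity in (a) is Lemma \ref{fail}. For (c), take problem \eqref{test} with a fixed small $\lambda$. Constants may now depend on $\lambda$.

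\textbf{The range $1/4<\alpha<1/2$.} Since $r_j$ is independent of $\xi_j$, \eqref{pyth} gives
\[
\E[r_t^2Y_t]=\sum_{j\le t}w^{(1)}_{t,j}\E[(r_t^2-r_j^2)\xi_j]=O(\bar\eta_t)=o(1).
\]
Sum \eqref{drift} over $t_0\le t\le T$ and take expectations. Summation by parts gives $|\sum_tr_t^4(s_{t+1}-s_t)|\le2r_T^4\le CS_T=o(\Lambda_T)$. As $\E X_t=0$, we obtain
\[
c\Lambda_T\le C\sqrt{S_T}\sum_{t\le T}\eta_t\E|s_t|+o(\Lambda_T).
\]
By Jensen's inequality, $\mathcal E_T\ge c/S_T\ge cT^{2\alpha-1}$ for large $T$. This is the larger of the two terms in (c).

\textbf{The range $0\le\alpha\le1/4$.} In problem \eqref{test}, $\E[\|\tilde g_t\|^2\mid\F_{t-1}]\ge\lambda^2$. So $\sum_{j\le t}\eta_j^2\|\tilde g_j\|^2$ is at least $\lambda^2S_t$ plus a martingale of variance at most $CS_t$. By Chebyshev's inequality, it is below $\lambda^2S_t/2$ with probability at most $C/S_t$. Lemma \ref{growth}(iii) and $r_t\ge1$ then give $\E r_{t+1}^{-4}\le C/S_t$. Thus, for $T/2\le t\le T$,
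\begin{equation}\label{rad}
\|r_t^{-2}\|_{L^2}\le CT^{\alpha-1/2},\qquad r_t^2\le CT^{1/2-\alpha}.
\end{equation}
From \eqref{exp} and \eqref{pyth},
\[
r_{j+1}^2s_{j+1}-r_j^2s_j=-h_+\lambda\eta_jY_j+O\big(\eta_j(|s_j|+r_j^{-2})\big).
\]
Sum this over $t\le j<t+n$, where $T/2\le t\le3T/4$ and $n\le T/4$. The sum $\sum_j\eta_jY_j$ is a linear combination of the independent variables $\xi_i$, and $n$ of its coefficients are at least $(1-\bar\beta)\eta_T$. Its $L^2$ norm is therefore at least $cT^{-\alpha}\sqrt n$. With \eqref{rad}, we get
\[
c_0\sqrt n\le\sqrt T\big(\|s_t\|_{L^2}+\|s_{t+n}\|_{L^2}\big)+\sum_{j=t}^{t+n-1}\|s_j\|_{L^2}+nT^{\alpha-1/2},
\]
where $c_0>0$ does not depend on $t$, $n$ or $T$. Choose $n=\lfloor c_0^2\sqrt T/4\rfloor$. Since $\alpha\le1/4$, the last term is at most $c_0\sqrt n/2$. Averaging over $t$ gives, for large $T$,
\[
\frac1T\sum_{T/2\le j\le T}\|s_j\|_{L^2}\ge cT^{-1/4}.
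\]
Finally, $\eta_j/\Lambda_T\ge c/T$ for $j\le T$, so the Cauchy--Schwarz inequality yields $\mathcal E_T\ge cT^{-1/2}$. This is the larger term in this range. \qed

\end{document}
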